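\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Untangling Lariats in Parallel:\\
Variationally Penalized Objectives in Almost Linear Work\\ and Polylogarithmic Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a parallel algorithm for fitting a sequence $x_1,\ldots,x_n\in\R^d$
under convex losses and convex penalties on $k+1$ consecutive elements. Mo,
Shalev-Shwartz and Sh\'artov solve such problems by following subgradients
through $n$ consecutive stages, and report $O(n^k)$ operations for the absolute
value of a convolution filter. For fixed $k$, $d$ and $\delta>0$, our
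deterministic algorithm reaches accuracy $\eps$ with
$O(n^{1+\delta}\log^2(n/\eps))$ work and $O(\log^2(n/\eps))$ depth. It applies to
arbitrary bounded convex terms. The known methods of comparable work take on the
order of $\sqrt n$ consecutive steps. For inverse polynomial accuracy our
algorithm needs only a constant number of batches of function values.

The main tool is a covering lemma for nearly monotone sequences of low-rank
matrices, which prevents the errors of coarse local models from adding up along
the sequence. We derive exact parallel algorithms for fused barriers with integer
data and for arbitrary filters with noisy data.
\end{abstract}

\section{Sub-Introduction}
Consider two ways to smooth a sequence $y_1,\ldots,y_n$, the first for scalars and
the second for vectors,
\begin{align*}
(\text{Robust Trend Filter})\quad&
 \min_x\ \sum_i|x_i-y_i|+\sum_i\lambda_i|x_i-2x_{i+1}+x_{i+2}|\\
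(\text{Group Fused Lasso})\quad&
 \min_x\ \frac12\sum_i\|x_i-y_i\|^2+\sum_i\lambda_i\|x_{i+1}-x_i\|~.
\end{align*}
Each term involves only a short window of the unknown sequence. Thus, after
scaling, both are instances of
\begin{equation}\label{eq:main}
 \min_{x_1,\ldots,x_n\in[-1,1]^d}\ \Phi(x)=\sum_{i=1}^{n-k}\varphi_i(x_i,\ldots,x_{i+k})
\end{equation}
with convex $\varphi_i$. This form covers the Bregman losses, convolution
penalties and multivariate norms of Mo, Shalev-Shwartz and Sh\'artov~\cite{MSS},
as well as the composite penalties that they leave open.

Their procedure, the Untangled Lariat, passes the graph of a subdifferential from
one end of the sequence to the other. For the absolute value of a filter of order
$k$ they report $O(n^k)$ operations, although the number of facets is left as a
conjecture already for $k=2$. So the exponent grows with the filter, and each of
the $n$ stages waits for the previous one. We remove both obstacles.

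We count \emph{work} (operations) and \emph{depth} (parallel time) on a
concurrent-read PRAM over the reals. Arithmetic operations, square roots,
comparisons and oracle calls have unit cost. A \emph{batch} is a set of queries
that are all chosen before any of them is answered.

\begin{theorem}\label{thm:main}
Fix integers $k,d\ge1$ and $\delta\in(0,1]$. Let each $\varphi_i$ be convex with
$|\varphi_i|\le1$ on its cube, and be given by an oracle for values and
subgradients at interior points. For every $\eps\in(0,1)$, a deterministic
algorithm finds $x$ with $\Phi(x)\le\inf\Phi+\eps$ using
\[
 O\big(n^{1+\delta}\log^2(n/\eps)\big)\ \text{work}\qquad\text{and}\qquad
 O\big(\log^2(n/\eps)\big)\ \text{depth}.
\]
\begin{itemize}
\item[(a)] If each $\varphi_i$ is given explicitly as a convex quadratic plus a
maximum of $O(1)$ affine functions, the work is $O(n^{1+\delta}\log(n/\eps))$ and
the depth is $O(\log n\,\log(n/\eps))$.
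\item[(b)] If $\eps\ge n^{-c}$ for a constant $c$, then $O(1)$ batches of function
values suffice, with no subgradients, $O(n^{1+\delta})$ work and $O(\log^2n)$ depth.
\end{itemize}
\end{theorem}

The algorithm cuts the sequence into $r$ blocks, where $r$ is a small power of
$n$, and treats the optimal cost of a block as a function of its two ends.
Evaluating this function is a recursive call. To keep the work almost linear we
can afford only about $r^{\delta}$ evaluations per block. A model built from so
few values has an error far above $1/r$, and there are $r$ such errors. We
overcome this by giving each block several models at different scales. They are
chosen so that along \emph{every} candidate primal-dual trajectory the scales in
use have a small sum. Such a choice exists because the duality gap accumulated
up to a given position is nearly monotone in the position, and has low rank as a
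matrix indexed by primal and dual trajectories.

For first differences, the fused lasso can be solved sequentially in linear
time~\cite{Johnson,KPR}, and barrier constraints in time
$O(n\log n)$~\cite{APS,MSS}. For higher differences, Kim et al.~\cite{Kim} use an
interior point method, whose worst-case cost is $\tilde O(n^{3/2})$~\cite{Tib}.

The closest work is that of Dong, Lee and Ye~\cite{DLY}; see also~\cite{GS}. Their
randomized interior point method solves convex programs of bounded treewidth,
including~\eqref{eq:main}, in nearly linear time. It follows a central path for
$\tilde O(\sqrt n\log(1/\eps))$ consecutive steps. They remark that a
polylogarithmic number of iterations would require a substantially new algorithm,
and that recursion on separators appears to cost at least $n^2$. Dong et
al.~\cite{DJLPY} minimize sums of low-dimensional terms with nearly linearly many
subgradient queries, which are chosen sequentially. For general convex functions,
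polynomially many batches are unavoidable~\cite{Nem,BS}.

On the parallel side, S\"arkk\"a and Garc\'ia-Fern\'andez~\cite{SG} combine block
value functions by a parallel scan. This is efficient for quadratic costs and for
finite state spaces. Parallel solvers for constrained problems use such techniques
inside each iteration of an outer method~\cite{IAS,ZBPG}. One can also run the
scan on a fine grid, but then the exponent of the work grows with $kd$. The table
compares these approaches for fixed $k,d$ and inverse polynomial accuracy.
\begin{center}
\begin{tabular}{lll}
Method & Work & Depth\\\hline
Lattice of \cite{MSS} (exact, one filter) & $O(n^k)$ as reported & $n$ stages\\
Interior point with banded solves & $\tilde O(n^{3/2})$ & $\tilde O(\sqrt n)$\\
Robust interior point \cite{DLY} & $\tilde O(n)$ expected & $\tilde O(\sqrt n)$ steps\\
Parallel scan \cite{SG} on a grid & $n^{\Theta(kd)}$ & $O(\log^2n)$\\
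Theorem~\ref{thm:main} & $O(n^{1+\delta})$ & $O(\log^2n)$
\end{tabular}
\end{center}

Several ingredients are borrowed. The Fenchel formulation follows~\cite{MSS}, and
the block value functions are those of~\cite{SG}. Pruning by lower models goes
back to Kelley~\cite{Kelley}. Our queries form a net in Minty's parametrization
of a monotone graph~\cite{Minty}, and our coordinates are barycentric
spanners~\cite{AK}. The induction on rank uses Wedderburn's rank-one
reduction~\cite{Wed} and was suggested by Simon's factorization
forests~\cite{Simon}. To our knowledge the covering lemma (Lemma~\ref{lem:cover})
and the algorithm built on it are new.

\section{Abstract Subgradient Framing}\label{sec:frames}
Let $Q=[-1,1]^m$. A \emph{chain} of length $n$ consists of closed convex functions
$f_1,\ldots,f_n$ on $\R^m\times\R^m$ with compact domains, for which
\[
 U=\min_z\ \sum_{i=1}^nf_i(z_{i-1},z_i)
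\]
is finite. We call $0,\ldots,n$ the \emph{positions} and $1,\ldots,n$ the
\emph{steps}. A chain is \emph{standard} if each $f_i$ has domain $Q\times Q$ and
is $1$-Lipschitz there in the $\ell_1$ norm.

The Fenchel gap of a function $f$ at a point $u$ and a slope $s$ is
\[
 \Gamma_f(u,s)=f(u)+f^*(s)-\ip su
 =\big[f(u)-\ip su\big]-\inf_{u'}\big[f(u')-\ip s{u'}\big]\ \ge0~.
\]
It vanishes exactly when $s\in\partial f(u)$, and
$\Gamma_{f+f'}(u,s+s')\le\Gamma_f(u,s)+\Gamma_{f'}(u,s')$.

A \emph{pair} $(z,\alpha)$ consists of states $z_0,\ldots,z_n$ and multipliers
$\alpha_0,\ldots,\alpha_n$ in $\R^m$ with $\alpha_0=\alpha_n=0$. It is a
\emph{unit pair} if all of these vectors lie in $Q$. We write
\[
 u_i(z)=(z_{i-1},z_i),\qquad s_i(\alpha)=(\alpha_{i-1},-\alpha_i),
 \qquad\text{so that}\qquad\sum_i\ip{s_i(\alpha)}{u_i(z)}=0~.
\]
The \emph{gap} of the pair is
$\sum_i\Gamma_{f_i}(u_i(z),s_i(\alpha))=\sum_if_i(u_i(z))+\sum_if_i^*(s_i(\alpha))$.
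The two sums on the right are at least $U$ and $-U$ respectively. Hence a pair of
gap at most $\eta$ satisfies
\begin{equation}\label{eq:near}
 \sum_if_i(u_i(z))\le U+\eta,\qquad\sum_if_i^*(s_i(\alpha))\le-U+\eta~.
\end{equation}

Every standard chain has a unit pair of gap zero. To see this, extend $f_i$ to
$\R^{2m}$ by $u\mapsto\min_{u'}f_i(u')+\|u-u'\|_1$. The extension has all of its
subgradients in $Q\times Q$. At a minimizer $z$ there are subgradients
$(p_i,p_i')$ of the extensions such that $-p_i'-p_{i+1}$ is normal to $Q$ at $z_i$
for $0\le i\le n$, where $p_0'=p_{n+1}=0$. Put $\alpha_i=p_{i+1}$ for $0<i<n$. Then
$s_i(\alpha)-(p_i,p_i')$ is normal to $Q\times Q$ at $u_i(z)$, so
$s_i(\alpha)\in\partial f_i(u_i(z))$.

\paragraph{Frames.}
We enclose each state and its multiplier in two boxes that are dual to each other.
A \emph{frame} of \emph{scale} $\sigma>0$ consists of a pair
$(z^\circ,\alpha^\circ)$ and an invertible matrix $T_i$ for each position. It
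\emph{holds} $(z,\alpha)$ if for all $i$ the vectors
\[
 \hat z_i=T_i^{-1}(z_i-z_i^\circ),\qquad
 \hat\alpha_i=T_i^\top(\alpha_i-\alpha_i^\circ)/\sigma
\]
lie in $Q$. This remains true if $\sigma$ is increased. The \emph{size} of a frame
is the largest absolute entry of $z_i^\circ,\alpha_i^\circ,T_i,T_i^{-1}$. The
trivial frame, with zero centers, $T_i=I$ and $\sigma=1$, holds every unit pair.

A frame defines the \emph{rescaled chain}
\begin{equation}\label{eq:rescale}
 \hat f_i(u_i(\hat z))=\big[f_i(u_i(z))-\ip{s_i(\alpha^\circ)}{u_i(z)}\big]/\sigma~.
\end{equation}
Its minimum is $U/\sigma$. By the second expression for $\Gamma$, the gap of
$(\hat z,\hat\alpha)$ is the gap of $(z,\alpha)$ divided by $\sigma$. Frames
compose: if $(\hat z^\circ,\hat\alpha^\circ,\hat T,\hat\sigma)$ holds
$(\hat z,\hat\alpha)$, then the frame
\begin{equation}\label{eq:compose}
 \big(z_i^\circ+T_i\hat z_i^\circ,\ \
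 \alpha_i^\circ+\sigma T_i^{-\top}\hat\alpha_i^\circ,\ \ T_i\hat T_i,\ \
 \sigma\hat\sigma\big)
\end{equation}
holds $(z,\alpha)$. Our goal is to drive the scale to zero while holding an
optimal pair.

\paragraph{Spanners.}
Let $W\subset\R^q$ be a finite spanning set. A \emph{spanner} of $W$ is a matrix
$T$ whose $q$ columns are chosen from $W$ to maximize $|\det T|$. Cramer's rule and
the choice of the columns give
\begin{equation}\label{eq:spanner}
 \|T^{-1}w\|_\infty\le1\quad(w\in W),\qquad
 \|T^\top s\|_\infty\le\max_{w\in W}|\ip sw|\quad(s\in\R^q)~.
\end{equation}

\section{Ledgers for Low-Rank Sequences}\label{sec:ledger}
Fix an integer $L\ge4m+4$ and let $r=b^L$ for a sufficiently large integer $b$. In
this section and in Section~\ref{sec:phase}, hidden constants depend only on $m$
and $L$. Arrange the steps $1,\ldots,r$ as the leaves of a complete $b$-ary tree.
Its nodes are the \emph{aligned intervals}, and a node of \emph{height} $\ell$ has
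$b^\ell$ steps. Let $G=Q\cap r^{-20}\Z^m$.

We need a compact description of sets of sequences in $G^{r+1}$. A \emph{tally} is
a function $z\mapsto\sum_ia_i(z_{i-1},z_i)$, where the $a_i$ are tables of integers
of magnitude $r^{O(1)}$. A \emph{rectangle} is a product $Z\times P$ of a set of
state sequences and a set of multiplier sequences, each defined by $O(1)$
conditions that a tally lies in an interval. A function on a rectangle is
\emph{coarse} if it comes with a partition into $(\log r)^{O(1)}$ rectangles, its
\emph{pieces}, on each of which it is constant.

A sum of two coarse functions is coarse. So is a function that is coarse on each
piece of a coarse function. These operations increase the hidden constants, but
we only nest them to a depth bounded in terms of $m$ and $L$. Empty pieces are
discarded. Appendix~\ref{app:rect} shows that all of our computations with
rectangles take $r^{O(1)}$ work and $O(\log^2r)$ depth.

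Let $R$ be a rectangle and $I$ an aligned interval. A \emph{ledger} on $I$ assigns
to each aligned $J\subseteq I$ a coarse function $v_J\ge0$ on $R$ such that
\[
 v_J\ \ge\sum_{J'\text{ child of }J}v_{J'}\qquad\text{everywhere on }R~.
\]
Its \emph{total} is $\max_Rv_I$. It \emph{covers} functions $c_i$ if
$v_{\{i\}}\ge c_i$ on $R$. In that case the sum of the positive parts of the $c_i$
is at most the total, at every point of $R$. Ledgers can be added, scaled, and
restricted to smaller rectangles or intervals. We first cover functions that
depend on only one of the two sequences.

\begin{lemma}\label{lem:oneside}
Let $c_i=c_i(z_{i-1},z_i)\ge0$ and $H>0$ satisfy $\sum_{i\in I}c_i\le H$ on $R$.
Then a ledger of total at most $2^{L+2}H$ covers the $c_i$. The same holds for
functions of $(\alpha_{i-1},\alpha_i)$.
\end{lemma}
\begin{proof}
Put $a_i=1+\lfloor r\min(c_i/H,1)\rfloor$ and $a_J=\sum_{i\in J}a_i$. On $R$ we have
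$c_i\le a_iH/r$ and $1\le a_J\le2r$. For $J$ of height $\ell$ let
$v_J=2^\ell(H/r)\,2^{\lceil\log_2a_J\rceil}$. This function is coarse, since $a_J$
is a tally. The sum over the children of $J$ is at most
$2^{\ell-1}(H/r)\cdot2a_J\le v_J$.
\end{proof}

We next cover the increments $\Delta\omega_i=\omega_i-\omega_{i-1}$ of a sequence
that depends on both. Each $\omega_i$ is a $G\times G$ matrix, regarded as a
function of $(z,\alpha)$ through its entry $(z_i,\alpha_i)$. If the increments have
absolute sum at most $H$, a constant ledger covers them with total $b^LH$. The
following lemma replaces $L$ in the exponent by a multiple of the rank.

\begin{lemma}[Covering]\label{lem:cover}
There is a constant $K$, depending only on $L$, with the following property. Let
$I$ be aligned of height $\ell$, let $S=(t_0,t_1]\subseteq I$, and let
$\omega_{t_0},\ldots,\omega_{t_1}$ have rank at most $\kappa\le m$. Suppose that for
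some $H>0$, on a rectangle $R$,
\begin{itemize}
\item[(i)] $\sum_{i\in S}|\Delta\omega_i|\le H$, and
\item[(ii)] a given ledger $v$ on $I$, of total at most $H/b$, covers
$-\Delta\omega_i$ for $i\in S$.
\end{itemize}
Then one can construct a ledger on $I$, of total at most
$K^{\kappa+\ell}b^{3\kappa}H$, that covers $|\Delta\omega_i|$ for $i\in S$.
\end{lemma}
\begin{proof}
We use induction on $\kappa+\ell$. For $\kappa=0$ take the zero ledger, and for
$\ell=0$ take the constant $H$. Otherwise write
$\Lambda=K^{\kappa+\ell-1}b^{3\kappa}\ge b^3$ and $\beta=H/b$. We treat two kinds of
subintervals $S'=(t,t']$ of $S$, and then split $S$ into such parts.

\smallskip\emph{Stable parts: reducing the rank.}
Call $S'$ stable if there are $(z',\alpha')\in R$ and $\mu>0$ such that, for all
$t\le i\le t'$, we have $|\omega_i(z',\alpha')|\ge\mu$ and $|\omega_i|\le3b\mu$ on
$R$. Put
\[
 \chi_i(z,\alpha)=\frac{\omega_i(z,\alpha')\,\omega_i(z',\alpha)}{\omega_i(z',\alpha')}~.
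\]
Subtracting $\chi_i$ is one step of Gaussian elimination, so $\omega_i-\chi_i$ has
rank at most $\kappa-1$. Since $R$ is a product, it contains $(z,\alpha')$ and
$(z',\alpha)$ whenever it contains $(z,\alpha)$. Changing one factor at a time
gives, for $i\in S'$,
\[
 |\Delta\chi_i(z,\alpha)|\le3b\,|\Delta\omega_i(z,\alpha')|
 +3b\,|\Delta\omega_i(z',\alpha)|+9b^2\,|\Delta\omega_i(z',\alpha')|~.
\]
By (i), the right side sums to at most $15b^2H$. Each of its terms depends on at
most one of $z$ and $\alpha$. Lemma~\ref{lem:oneside} therefore gives a ledger $v'$
covering $|\Delta\chi_i|$ such that $v+v'$ has total at most $K_0b^2H$, where
$K_0\ge16$ depends only on $L$.

The sequence $\omega-\chi$ satisfies (i) and (ii) on $S'$, with $K_0b^3H$ in place
of $H$ and $v+v'$ in place of $v$. By induction, its absolute increments are
covered with total at most $K_0\Lambda H$. Adding $v'$ covers $|\Delta\omega_i|$ on
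$S'$ with total at most $2K_0\Lambda H$.

\smallskip\emph{Quiet parts: reducing the height.}
Call $S'$ quiet if $|\omega_i|\le2\beta$ on $R$ for all $t\le i\le t'$. By (ii), the
decreases of $\omega$ sum to at most $\beta$. Hence
\[
 \sum_{i\in S'}|\Delta\omega_i|\le\omega_{t'}-\omega_t+2\beta\le6\beta~.
\]
For each child $J$ of $I$ and each piece of $v_J$, the hypotheses hold on that piece
for $S'\cap J$, with $6\beta+bv_J$ in place of $H$. Apply induction and join the
results over the pieces. This gives a ledger $w$ on $J$ with
$w_J\le\Lambda(6\beta+bv_J)$ pointwise. Summing over the $b$ children,
\[
 \sum_Jw_J\le\Lambda(6b\beta+bv_I)\le7\Lambda H~.
\]
Setting $w_I=7\Lambda H$ completes a ledger on $I$ that covers $|\Delta\omega_i|$ on
$S'$.

\smallskip\emph{Splitting $S$.}
Let $M=\max_R|\omega_{t_0}|$. If $M\ge2H$, then by (i) all of $S$ is stable, with
$\mu=M/2$ and a maximizing pair as $(z',\alpha')$.

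Otherwise $|\omega_i|\le3H=3b\beta$ on $R$ for all $t_0\le i\le t_1$. Let $t_+$ be the
first position at which some pair in $R$ has $\omega_i\ge2\beta$, or $t_1+1$ if there
is none. Let $t_-$ be the last position at which some pair has $\omega_i\le-2\beta$,
or $t_0-1$ if there is none. By (ii), the first pair has $\omega_i\ge\beta$ for all
$i\ge t_+$, and the second has $\omega_i\le-\beta$ for all $i\le t_-$. Thus
$(t_+,t_1]$ and $(t_0,t_-]$ are stable with $\mu=\beta$, and $(t_-+1,t_+-1]$ is quiet.
Empty intervals are ignored and overlaps do no harm.

At most two steps of $S$ remain, namely $t_-+1$ and $t_+$. We cover each by assigning
$H$ to every aligned interval that contains it. The sum of all these ledgers has
total at most $(4K_0+9)\Lambda H$. We take $K=4K_0+9$.
\end{proof}

\section{Untangling Short Lariats}
We now solve chains of length $r$. We allow work polynomial in $r$, but the number
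of queries to each term will be a power of $b$ that does not depend on $L$.

\subsection{Shrinking a Frame}\label{sec:phase}
Let $\zeta=r^{-9}$. A \emph{probe} of $f_i$ specifies a convex quadratic $q$ with
coefficients of magnitude $r^{O(1)}$. It returns a number $\nu_q$ within $\zeta$ of
$\min_u f_i(u)+q(u)$. One probe bounds both $f_i$ and its conjugate from below,
\begin{equation}\label{eq:lower}
 f_i(u)\ge\nu_q-q(u)-\zeta,\qquad f_i^*(s)\ge-\nu_q-q^*(-s)-\zeta~.
\end{equation}
For the second bound, let $u'$ attain the minimum. Then
$f_i^*(s)\ge\ip s{u'}+q(u')-\nu_q-\zeta$, and $\ip s{u'}+q(u')\ge-q^*(-s)$.

\begin{lemma}\label{lem:phase}
Suppose a chain of length $r$ has a unit pair of gap at most $\zeta$. Using $2L+1$
batches of $b^{4m^2+4m}(\log r)^{O(1)}$ probes per term, one can compute $U$ to
within $1/r$, and a frame of scale $1/r$ and size $r^{O(1)}$ that holds every such
pair. The remaining computation takes $r^{O(1)}$ work and $O(\log^2r)$ depth.
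\end{lemma}
\begin{proof}
Let $(z^\star,\alpha^\star)$ be any such pair, and let $(\bar z,\bar\alpha)$ be its
rounding to $G$. The algorithm does not depend on this choice. At the start of round
$t=0,1,\ldots,2L$ we have
\begin{itemize}
\item a rectangle $Z\times P$ of pairs that contains $(\bar z,\bar\alpha)$,
\item a center $(z^\circ,\alpha^\circ)\in Z\times P$, and
\item a ledger $w$, of total at most $V=2mr\,b^{-t}$, that covers
$|\ip{s_i(\alpha-\alpha^\circ)}{u_i(z-z^\circ)}|$.
\end{itemize}
Initially we take all grid pairs, the center zero, and $w_J=2m|J|$. Set
$\theta=b^{-2m-2}$, and note that $\theta^2\ge1/r$. A round has four parts.

\smallskip\emph{Probe.}
Add $V|J|/r$ to each $w_J$. The total is now at most $2V$, and all values of
$w_{\{i\}}$ lie in $[r^{-2},r^2]$. Fix a step $i$ and a piece $Z'\times P'$ on which
$w_{\{i\}}=\tau$. Write $u^\circ=u_i(z^\circ)$ and $s^\circ=s_i(\alpha^\circ)$. Let $T$ be
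a spanner of the vectors $u_i(z)-u^\circ$, $z\in Z'$, together with the coordinate
vectors scaled by $r^{-4}$. The entries of $T$ are at most $2$ in magnitude, and
by~\eqref{eq:spanner} those of $T^{-1}$ are at most $r^4$. Define
\[
 \hat u=T^{-1}(u-u^\circ),\qquad\hat s=T^\top(s-s^\circ)/\tau~.
\]
For $u=u_i(z)$ and $s=s_i(\alpha)$ with $(z,\alpha)\in Z'\times P'$, both vectors lie
in $[-1,1]^{2m}$. This follows from~\eqref{eq:spanner}, the covering property, and
$2r^{-4}\le\tau$. For every $\xi\in[-2,2]^{2m}\cap\theta\Z^{2m}$ we probe $f_i$ with
\[
 q(u)=-\ip{s^\circ}u+\frac\tau2\|\hat u-\xi\|^2~.
\]
We do this for all steps and all pieces in one batch, which has the stated size. A
direct calculation gives
$q^*(-s)=-\ip{s-s^\circ}{u^\circ}-\tau\ip{\hat s}\xi+\frac\tau2\|\hat s\|^2$, and thus
\begin{equation}\label{eq:minty}
 q(u)+q^*(-s)+\ip su=\frac\tau2\|\hat u+\hat s-\xi\|^2~.
\end{equation}

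\emph{Model.}
Taking maxima over all probes of $f_i$ in this round, define
\[
 A_i(u)=\max_q\big[\nu_q-q(u)\big]-3\zeta,\qquad
 B_i(s)=\max_q\big[-\nu_q-q^*(-s)\big]-3\zeta~.
\]
Both functions are $O(r^{10})$-Lipschitz on $Q\times Q$, so rounding the argument to
the grid changes them by at most $\zeta$. By~\eqref{eq:lower},
\[
 A_i(u_i(\bar z))\le f_i(u_i(z^\star))-\zeta,\qquad
 B_i(s_i(\bar\alpha))\le f_i^*(s_i(\alpha^\star))-\zeta~.
\]
Now round the values of $A_i$ down to $A_i(0)+\zeta\Z$, and likewise for $B_i$. The
sums $A(z)=\sum_iA_i(u_i(z))$ and $B(\alpha)=\sum_iB_i(s_i(\alpha))$ are then tallies,
up to an additive constant and the factor $\zeta$. By~\eqref{eq:near},
\begin{equation}\label{eq:valid}
 A(\bar z)\le U,\qquad B(\bar\alpha)\le-U~.
\end{equation}

Let $M_i(z,\alpha)=A_i(u_i(z))+B_i(s_i(\alpha))-\ip{s_i(\alpha)}{u_i(z)}$ be the Fenchel
gap of the model, so that $\sum_iM_i=A+B$. Given $(z,\alpha)\in Z\times P$, take the
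piece containing it and a probe with $\|\hat u+\hat s-\xi\|_\infty\le\theta$. Using
this probe in both maxima, \eqref{eq:minty} gives
\[
 M_i(z,\alpha)\ge-m\theta^2\tau-8\zeta\ge-2m\theta^2\tau~.
\]
Hence the ledger $v=2m\theta^2w$ covers $-M_i$, with total at most $E=4m\theta^2V$.

\smallskip\emph{Prune.}
Let $A_*=\min_ZA$ and $B_*=\min_PB$. From~\eqref{eq:valid} and $A+B\ge-E$ we get
\begin{equation}\label{eq:value}
 A_*\le U\le-B_*\le A_*+E~.
\end{equation}
Replace $Z$ by $\{z\in Z:A(z)\le-B_*\}$ and $P$ by $\{\alpha\in P:B(\alpha)\le-A_*\}$. By
\eqref{eq:valid} and~\eqref{eq:value}, the new rectangle still contains
$(\bar z,\bar\alpha)$. On it, $\sum_iM_i\le-A_*-B_*\le E$. The negative parts of the
$M_i$ sum to at most $E$, so $\sum_i|M_i|\le3E$.

\smallskip\emph{Cover.}
Choose any pair in the new rectangle as the new center $(z^\circ,\alpha^\circ)$. The
matrices $\omega_i=\ip{\alpha_i-\alpha_i^\circ}{z_i-z_i^\circ}$ have rank at most $m$, and
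\begin{align*}
 \Delta\omega_i&=-\ip{s_i(\alpha-\alpha^\circ)}{u_i(z-z^\circ)}\\
 &=M_i(z,\alpha)-M_i(z,\alpha^\circ)-M_i(z^\circ,\alpha)+M_i(z^\circ,\alpha^\circ)~.
\end{align*}
Thus $\sum_i|\Delta\omega_i|\le12E$. Lemma~\ref{lem:oneside} covers the absolute values
of the last three terms. Adding $v$, we cover $-\Delta\omega_i$ with total $O(E)$.
Lemma~\ref{lem:cover} now applies with $H=O(bE)$ and covers $|\Delta\omega_i|$ with total
\[
 O(b^{3m+1}E)=O(b^{-m-3}V)\le V/b~.
\]
This establishes the invariant for the next round.

\smallskip
In the last round $E\le1/r$, so~\eqref{eq:value} gives the estimate of $U$. The final
ledger has total at most $2m/(rb)\le1/(4r)$. Since $\omega_0=0$, we get
$|\omega_i|\le1/(4r)$ on the final rectangle. Let $T_i$ be a spanner of the vectors
$z_i-z_i^\circ$, $z\in Z$, together with the coordinate vectors scaled by $r^{-4}$.
Applying~\eqref{eq:spanner} to $(\bar z,\bar\alpha)$ and adding the rounding errors gives
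\[
 \|T_i^{-1}(z_i^\star-z_i^\circ)\|_\infty\le1+mr^{-16}\le2,\qquad
 \|T_i^\top(\alpha_i^\star-\alpha_i^\circ)\|_\infty\le\frac1{4r}+2mr^{-20}\le\frac1{2r}~.
\]
The center and the matrices $2T_i$ form the required frame. The cost follows from
Appendix~\ref{app:rect}.
\end{proof}

\subsection{From Probes to Function Values}
We next iterate Lemma~\ref{lem:phase} and answer its probes by a search in dimension
$2m$.

\begin{lemma}\label{lem:short}
There is $C\ge1$, depending only on $m$ and $L$, such that the following holds for
every constant $c$ and all sufficiently large $b$. Let a chain of length at most $r$
have terms with domain $Q\times Q$ that are $b^c$-Lipschitz there. Suppose it has a unit
pair of gap at most a given $\eta\in[b^{-c},r^{-9}]$. Then one can compute $U$ to within
$r^9\eta$, and a frame of scale $r^9\eta$ and size $b^{O_c(1)}$ that holds every such
pair. Each term is evaluated at most $b^{12m^2}$ times, to accuracy $b^{-O_c(1)}$, in
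$O_c(1)$ batches. The remaining computation takes $O_c(r^C)$ work and $O_c(\log^2r)$ depth.
\end{lemma}
\begin{proof}
Pad the chain to length $r$ with terms that vanish on $Q\times Q$, and pad the pairs with
zeros. Start from the trivial frame. While $\sigma\ge r^9\eta$, the pairs in question are
unit pairs of gap at most $\zeta$ for the rescaled chain~\eqref{eq:rescale}. We apply
Lemma~\ref{lem:phase} to that chain and compose the frames by~\eqref{eq:compose}. This
divides $\sigma$ by $r$ and determines $U$ to within the new $\sigma$. The loop stops
after $O_c(1)$ iterations, so all frames have size $b^{O_c(1)}$.

In the original coordinates, a probe minimizes a convex $b^{O_c(1)}$-Lipschitz function on
$Q\times Q$ to accuracy $b^{-O_c(1)}$. By Lemma~\ref{lem:search} in
Appendix~\ref{app:search}, this takes $O_c(1)$ batches of $(b+1)^{2m}$ evaluations. Each
term is thus evaluated $O_c(b^{4m^2+6m})(\log r)^{O(1)}\le b^{12m^2}$ times.
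\end{proof}

\section{Untangling Long Lariats}
We turn to chains of length $n$. We may assume that $n$ exceeds any given constant, by
appending zero terms. We choose the parameters in the following order:
\[
 L=\lceil24m^2/\delta\rceil,\qquad C=C(m,L),\qquad
 b=\big\lceil n^{\delta/(2L(C+1))}\big\rceil,\qquad r=b^L,\qquad D=\lceil\log_rn\rceil~.
\]
From here on, hidden constants may depend on $m$ and $\delta$. We have
\begin{equation}\label{eq:params}
 b^{12m^2}\le r^{\delta/2},\qquad r^{C+1}=O(n^{\delta/2}),\qquad D=O(1),\qquad n=b^{O(1)}~.
\end{equation}

\subsection{Framing All Positions}
\begin{lemma}\label{lem:long}
For a standard chain of length $n$, one can compute a frame of scale $1/n$ and size
$n^{O(1)}$ that holds every unit pair of gap zero. The algorithm makes
$O(n^{1+\delta/2}r)$ evaluations of terms, to accuracy $n^{-O(1)}$, in $O(1)$ batches. The
remaining computation takes $O(n^{1+\delta})$ work and $O(\log^2n)$ depth.
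\end{lemma}
\begin{proof}
Starting from $(0,n]$, split each block $I$ of more than one step into $\min(r,|I|)$
consecutive blocks of nearly equal length. The resulting tree has depth at most $D$ and
fewer than $2n$ blocks. For $I=(i_0,i_1]$ let
\[
 f_I(z_{i_0},z_{i_1})=\min_{z_i:\ i_0<i<i_1}\ \sum_{i\in I}f_i(z_{i-1},z_i)~.
\]
This function is convex. It is $1$-Lipschitz on $Q\times Q$ in the $\ell_1$ norm, because
each end occurs in only one term.

\smallskip\emph{Evaluating a block.}
To evaluate $f_I$ at a point, form the chain of the functions $f_J$ of its children and
substitute the given ends into the first and last of them. The result is a standard chain
whose minimum is the required value. It has a unit pair of gap zero, so
Lemma~\ref{lem:short} finds this minimum to any inverse polynomial accuracy from recursive
evaluations of the $f_J$. Since $D=O(1)$, all accuracies in the recursion are $n^{-O(1)}$.

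\smallskip\emph{Passing frames down.}
Let $(z^\star,\alpha^\star)$ be a unit pair of gap zero. Summing the subgradient inequalities
over any block $J=(j_0,j_1]$ gives
\begin{equation}\label{eq:block}
 (\alpha_{j_0}^\star,-\alpha_{j_1}^\star)\in\partial f_J(z_{j_0}^\star,z_{j_1}^\star)~.
\end{equation}
Put $\sigma_j=r^{10(j-D)}/n$. We construct, level by level, frame data of scale $\sigma_j$
and size $n^{O(1)}$ that hold the pair at the ends of all blocks of depth $j$. At positions
$0$ and $n$ the multiplier is zero, so zero centers and $T=I$ work at every scale.

Suppose the data are known at the ends of a block $I=(i_0,i_1]$ of depth $j<D$ that has
children. Form the chain of its children. Add $\psi^-_{i_0}(z_{i_0})$ to the first term and
$\psi^+_{i_1}(z_{i_1})$ to the last, where
\[
 \psi_i^\pm(z)=\sigma_j\|T_i^{-1}(z-z_i^\circ)\|_1\pm\ip{\alpha_i^\circ}z~.
\]
In frame coordinates, $\psi_i^\pm(z)\mp\ip{\alpha_i^\star}z$ equals a constant plus
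$\sigma_j(\|\hat z\|_1\mp\ip{\hat\alpha_i^\star}{\hat z})$. The latter expression is
nonnegative everywhere and at most $2m\sigma_j$ at $z_i^\star$. Hence
$\Gamma_{\psi_i^\pm}(z_i^\star,\pm\alpha_i^\star)\le2m\sigma_j$.

Restrict $(z^\star,\alpha^\star)$ to the ends of the children and replace the two outer
multipliers by zero. By~\eqref{eq:block} and the subadditivity of $\Gamma$, this is a unit
pair of gap at most $\eta=4m\sigma_j\le r^{-9}$ for the new chain. The terms of that chain
are $n^{O(1)}$-Lipschitz, and we can evaluate them as above. Lemma~\ref{lem:short} returns a
frame of scale $r^9\eta\le\sigma_{j+1}$. We keep its data at the inner positions and the old
data at $i_0$ and $i_1$. After $D$ levels, every position is held at scale $\sigma_D=1/n$.

\smallskip\emph{Cost.}
Each use of Lemma~\ref{lem:short} on a block causes at most $r^{\delta/2}$ evaluations of each
child. Each block is used once more to pass frames down. A block of depth $j$ is therefore
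processed at most $(j+1)r^{j\delta/2}=O((nr)^{\delta/2})$ times, since $r^D\le nr$. This gives
the stated number of evaluations, and work $O(n^{1+\delta/2}r^{C+1})=O(n^{1+\delta})$
by~\eqref{eq:params}. Each use has $O(1)$ batches and the recursion has $O(1)$ levels. Running
the calls of each batch in parallel gives $O(1)$ batches overall and depth $O(\log^2n)$.
\end{proof}

\subsection{Reaching High Accuracy}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first reduce to Lipschitz terms. Let $\gamma=\eps/(4n)$. By convexity,
$\Phi((1-\gamma)x)\le\Phi(x)+\eps/2$, and each $\varphi_i$ is $(2/\gamma)$-Lipschitz on the
cube shrunk by the factor $1-\gamma$. So it suffices to treat the $1$-Lipschitz terms
$(\gamma/2)\,\varphi_i((1-\gamma)\,\cdot)$ to accuracy $\gamma\eps/4$. This changes
$\log(n/\eps)$ by a constant factor. We keep the names $\varphi_i$ and $\eps$.

Group the $x_i$ into states of $k$ consecutive points, so that $m=kd$, and pad to length $n$.
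Each window lies within two consecutive states. Let $f_i(u)$ be $1/(2k)$ times the sum of the
at most $k$ terms whose window starts in state $i-1$, plus $\lambda\|u\|^2$, where
$\lambda=\eps/(8kmn)$. This is a standard chain. Fix a unit pair $(z^\star,\alpha^\star)$ of gap
zero. In the units of $\Phi$, the added squares contribute at most $\eps/2$. It therefore
suffices to find each $z_i^\star$ to within $\eps/(8kn)$ in the $\ell_1$ norm.

Suppose a frame of scale $\sigma$ holds the pair, and let $\hat f_i$ be the rescaled chain.
Its terms may be steep, so we replace them by
\[
 \tilde f_i(u)=\min_{u'}\ \hat f_i(u')+\|u-u'\|_1\qquad(u\in Q\times Q)~,
\]
which form a standard chain. Write $u^\star=u_i(\hat z^\star)$ and
$s^\star=s_i(\hat\alpha^\star)$. Since $s^\star\in\partial\hat f_i(u^\star)$ and
$\|s^\star\|_\infty\le1$, we have
$\tilde f_i(u)\ge\hat f_i(u^\star)+\ip{s^\star}{u-u^\star}$, with equality at $u^\star$. Hence
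$(\hat z^\star,\hat\alpha^\star)$ is a unit pair of gap zero for the $\tilde f_i$.
Lemma~\ref{lem:long} and~\eqref{eq:compose} now give a frame of scale $\sigma/n$ that holds
$(z^\star,\alpha^\star)$.

Starting from the trivial frame, we reach $\sigma\le(\eps/n)^4$ after
$O(\log(n/\eps)/\log n)$ iterations. All frames have size $(n/\eps)^{O(1)}$. To read out the
solution, we minimize for each $i$, to accuracy $\sigma$, the function
\[
 f_i(z_{i-1},z_i)+\psi_{i-1}^-(z_{i-1})+\psi_i^+(z_i)~,
\]
with $\psi^\pm$ built from the final frame. As in Lemma~\ref{lem:long}, $u_i(z^\star)$ is within
$4m\sigma$ of optimal for this function. By strong convexity, the computed point is at distance
$O(\sqrt{\sigma/\lambda})=O((\eps/n)^{3/2})$ from $u_i(z^\star)$, which is small enough. We take
$z_i$ from the $i$th problem and $z_0$ from the first.

It remains to account for the evaluations of $\tilde f_i$ and for the read-out. In the original
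coordinates, each minimizes $f_i$ plus an explicit polyhedral function over $Q\times Q$. The
ratio of range to required accuracy is $(n/\eps)^{O(1)}$. On a cube of fixed dimension, the
ellipsoid method minimizes a convex function with values in $[-B,B]$ to accuracy $e$ in
$O(\log(2+B/e))$ steps~\cite[Theorem~2.4]{Bubeck}. So one iteration takes
$O(n^{1+\delta}\log(n/\eps))$ work and $O(\log^2n+\log(n/\eps))$ depth, which proves the main
bounds.

In case (a), each local problem is a convex quadratic program of constant size. It is solved in
$O(1)$ operations by enumerating active sets. In case (b) there are $O(1)$ iterations, and
Lemma~\ref{lem:search} solves each local problem with $O(1)$ batches of $(b+1)^{2m}\le r$
values. The number of values is $O(n^{1+\delta/2}r^2)=O(n^{1+\delta})$.
\end{proof}

\section{Derived Algorithms}
We now apply Theorem~\ref{thm:main} to the settings of~\cite{MSS}. The side of the cube and the
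range of the terms enter only through logarithms.

\subsection{Bregman, Composite and Multivariate Objectives}
The theorem applies directly to every Bregman loss that is bounded on the box of interest, such
as the binary relative entropy with $y_i\in(0,1)$. It also applies to nonsmooth losses, to filters
that vary with $i$, and to composite penalties such as
$\lambda_1|x_{i+1}-x_i|+\lambda_2|x_{i-1}-2x_i+x_{i+1}|$.

For fixed $d$ it covers the penalty $\|x_{i+1}-x_i\|$ in any norm. For the $\ell_2$ norm, the
analysis in~\cite{MSS} gives a contraction factor $4/(4+\epsilon')$ on a surrogate that is within
$(n-1)\epsilon'/2$ of the objective. This guarantees accuracy $\eps$ after $\tilde O(n/\eps)$
iterations. Our dependence on $1/\eps$ is polylogarithmic.

\subsection{Fused Barriers}
For exact solutions we need a bound on conditioning. Let $\mathbf D$ be the $(n-k)\times n$ matrix
of a filter of order $k$ whose leading coefficient is $\pm1$, as in~\cite{MSS}. Then
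\begin{equation}\label{eq:cond}
 \|\mathbf D^\top\alpha\|\ge n^{-k}\|\alpha\|\qquad\text{for all }\alpha~.
\end{equation}
Indeed, up to sign $\mathbf D$ is a product of $k$ maps $x\mapsto(x_{i+1}-\rho x_i)_i$ with
$\rho\in\mathbb C$. Solving the recurrence forward if $|\rho|\le1$, and backward otherwise, gives
each map a right inverse with entries of modulus at most $1$. Thus $\mathbf D$ has a right inverse
of norm at most $n^k$.

\begin{corollary}\label{cor:barrier}
Let each $g_i\ge g_i(0)=0$ be convex and piecewise linear with $O(1)$ pieces on a closed interval,
and infinite outside it. Suppose the $y_i$ and all slopes, breakpoints and finite endpoints are
integers of magnitude at most $Y$, where $Y\ge1$. Then the minimizer of
$\frac12\|x-y\|^2+\sum_ig_i(x_{i+1}-x_i)$ can be computed exactly with
$O(n^{1+\delta}\log(nY))$ work and $O(\log n\,\log(nY))$ depth.
\end{corollary}
\begin{proof}
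Comparison with $x=0$ gives $\|x^\star-y\|\le\|y\|$, which confines $x^\star$ to a cube. The
multipliers satisfy $\mathbf D^\top\alpha=y-x^\star$, so $\|\alpha\|\le n^2Y$ by~\eqref{eq:cond}.
Extending each $g_i$ beyond its interval with slopes $\pm n^2Y$ therefore preserves the optimality
conditions. Theorem~\ref{thm:main}(a) and strong convexity give $x$ with
$\|x-x^\star\|_\infty<1/(2n^2)$.

Cut the sequence wherever $x_{i+1}^\star-x_i^\star$ is not a breakpoint or an endpoint of $g_i$.
Within a run, the entries differ by integers. The objective is differentiable under a shift of the
run, so $\sum(x_i^\star-y_i)$ over the run is an integer. Hence each $x_i^\star$ is a fraction with
denominator at most $n$. It is the only such fraction within $1/(2n^2)$ of $x_i$. Continued fractions
find it in $O(\log n)$ steps, each using $O(\log(nY))$ operations.
\end{proof}
This includes fused barriers, Lipschitz isotonic regression, and asymmetric penalties with
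insensitive regions.

\subsection{High-Order Variational Penalties}
For an arbitrary filter, inverse polynomial noise in the data is enough for an exact solution at the
same cost.

\begin{corollary}\label{cor:filter}
Let $y\sim N(y^\circ,\varsigma^2I)$ with $y^\circ$ arbitrary. Let $Y\ge1$ bound $\varsigma$,
$1/\varsigma$, the $|y_i^\circ|$, the weights $\lambda_i\ge0$ and the absolute filter coefficients.
With probability at least $1-1/n$, the minimizer of
$\frac12\|x-y\|^2+\sum_i\lambda_i|(\mathbf Dx)_i|$ is computed exactly with
$O(n^{1+\delta}\log(nY))$ work and $O(\log n\,\log(nY))$ depth.
\end{corollary}
\begin{proof}
Let $d_i$ be row $i$ of $\mathbf D$. Write the noise as $t\,d_i$ plus an orthogonal part, and condition
on the latter. The density of $t$ is at most $\|d_i\|/\varsigma$. Consider $t<t'$ whose solutions
$x,x'$ both have a positive $i$th filter output. Their multipliers satisfy
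$\alpha_i=\alpha_i'=\lambda_i$, and
\[
 x'-x=\mathbf D^\top\big((t'-t)e_i-(\alpha'-\alpha)\big)~.
\]
Monotonicity of subgradients gives $\ip{\alpha'-\alpha}{\mathbf D(x'-x)}\ge0$. Together
with~\eqref{eq:cond}, this yields
\[
 n^{-2k}(t'-t)^2\le\|x'-x\|^2\le(t'-t)\,(\mathbf D(x'-x))_i~.
\]
So the set of $t$ with $0<(\mathbf Dx^\star)_i\le\tau$ has diameter at most $n^{2k}\tau$, and likewise
for negative outputs. By a union bound there is $\tau=(nY)^{-O(1)}$ such that, with probability at least
$1-1/(2n)$, every nonzero entry of $\mathbf Dx^\star$ exceeds $\tau$ in magnitude. By Markov's
inequality, with probability at least $1-1/(4n)$ we also have $\|y-y^\circ\|\le2n\varsigma$, and hence
$\|x^\star\|\le2\|y\|\le6nY$.

On these events Theorem~\ref{thm:main}(a) finds $\mathbf Dx^\star$ to within $\tau/3$, which determines
its zeros and signs. Let $\mathbf D_0$ consist of the rows with zero output. Then $x^\star$ is the
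projection of $y-\sum_i\lambda_i\operatorname{sign}((\mathbf Dx^\star)_i)\,d_i$ onto $\ker\mathbf D_0$.
The projection needs one solve with the banded positive definite matrix $\mathbf D_0\mathbf D_0^\top$.
Block cyclic reduction~\cite{Heller} does this in $O(n)$ work and $O(\log n)$ depth.
\end{proof}

\section{Concluding Remarks}
For fixed $k$, $d$ and $\delta>0$, we have obtained:
\begin{itemize}
\item A deterministic algorithm for all bounded convex losses and variational penalties, with work
exponent $1+\delta$ and polylogarithmic depth.
\item Inverse polynomial accuracy from a constant number of batches of function values.
\item Exact solutions within the same bounds for first-order penalties with integer data, and for
arbitrary filters with noisy data.
\end{itemize}

The results are asymptotic. The constants grow very quickly with $kd$ and $1/\delta$, and we count
real operations rather than bit operations. Our work exceeds that of~\cite{DLY} by a factor of about
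$n^\delta$, and it is open whether this factor can be made polylogarithmic at the same depth. For
worst-case data and $k\ge2$ our solutions are $\eps$-accurate rather than exact. The algorithm never
builds the lattice of~\cite{MSS}, so it does not settle the conjecture on the number of its facets.
Finally, Lemma~\ref{lem:cover} uses the linear order of the steps. An extension to trees would need a
new argument.

\begin{thebibliography}{99}\small
\bibitem{APS} P.~K. Agarwal, J.~M. Phillips and B.~Sadri. Lipschitz unimodal and isotonic regression on
paths and trees. \emph{LATIN}, 2010.
\bibitem{AK} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing.
\emph{J. Comput. Syst. Sci.} 74, 2008.
\bibitem{BS} E.~Balkanski and Y.~Singer. Parallelization does not accelerate convex optimization:
adaptivity lower bounds for non-smooth convex minimization. arXiv:1808.03880.
\bibitem{Bubeck} S.~Bubeck. Convex optimization: algorithms and complexity.
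\emph{Found. Trends Mach. Learn.} 8, 2015.
\bibitem{DJLPY} S.~Dong, H.~Jiang, Y.~T. Lee, S.~Padmanabhan and G.~Ye. Decomposable non-smooth convex
optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.
\bibitem{DLY} S.~Dong, Y.~T. Lee and G.~Ye. A nearly-linear time algorithm for linear programs with small
treewidth: a multiscale representation of robust central path. \emph{STOC}, 2021. arXiv:2011.05365.
\bibitem{GS} Y.~Gu and Z.~Song. A faster small treewidth SDP solver. arXiv:2211.06033.
\bibitem{Heller} D.~Heller. Some aspects of the cyclic reduction algorithm for block tridiagonal linear
systems. \emph{SIAM J. Numer. Anal.} 13, 1976.
\bibitem{IAS} C.~Iacob, H.~Abdulsamad and S.~S\"arkk\"a. A parallel-in-time Newton's method for nonlinear
model predictive control. arXiv:2409.20027.
\bibitem{Johnson} N.~A. Johnson. A dynamic programming algorithm for the fused lasso and
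$L_0$-segmentation. \emph{J. Comput. Graph. Stat.} 22, 2013.
\bibitem{Kelley} J.~E. Kelley. The cutting-plane method for solving convex programs. \emph{J. SIAM} 8, 1960.
\bibitem{Kim} S.-J. Kim, K.~Koh, S.~Boyd and D.~Gorinevsky. $\ell_1$ trend filtering.
\emph{SIAM Review} 51, 2009.
\bibitem{KPR} V.~Kolmogorov, T.~Pock and M.~Rol\'inek. Total variation on a tree.
\emph{SIAM J. Imaging Sci.} 9, 2016.
\bibitem{Minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 1962.
\bibitem{MSS} K.-C. Mo, S.~Shalev-Shwartz and N.~Sh\'artov. Untangling lariats: subgradient following of
variationally penalized objectives. arXiv:2405.04710.
\bibitem{Nem} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization.
\emph{J. Complexity} 10, 1994.
\bibitem{SG} S.~S\"arkk\"a and \'A.~F. Garc\'ia-Fern\'andez. Temporal parallelisation of dynamic programming
and linear quadratic control. arXiv:2104.03186.
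\bibitem{Simon} I.~Simon. Factorization forests of finite height. \emph{Theor. Comput. Sci.} 72, 1990.
\bibitem{Tib} R.~J. Tibshirani. Adaptive piecewise polynomial estimation via trend filtering.
\emph{Ann. Statist.} 42, 2014.
\bibitem{Wed} J.~H.~M. Wedderburn. \emph{Lectures on Matrices}. American Mathematical Society, 1934.
\bibitem{ZBPG} L.~Zhang, G.~Bravo-Palacios, B.~Plancher and S.~Grammatico. Parallel dynamic programming for
conic linear quadratic control. arXiv:2606.24632.
\end{thebibliography}

\appendix
\section{Computing with Rectangles}\label{app:rect}
Let $Z$ be one side of a rectangle. Form a layered graph whose nodes record a position $i$, a point
$z_i\in G$, and the partial sums of the $O(1)$ tallies that define $Z$. The graph has $r^{O(1)}$ nodes.
The members of $Z$ correspond to the paths from a node of layer $0$ with zero sums to a node of layer $r$
whose sums satisfy the conditions. Repeated squaring computes all reachability relations in $r^{O(1)}$
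work and $O(\log^2r)$ depth.

From these relations we can test whether $Z$ is empty and list the sets $\{z_i:z\in Z\}$ and
$\{u_i(z):z\in Z\}$. We can minimize a further tally by recording its partial sums too. To find a member
of $Z$ with a prescribed $z_i$, keep the nodes that lie on accepting paths, choose one predecessor and one
successor for each, and apply pointer jumping.

The extreme values of $\omega_i$ on $Z\times P$ are found by searching the product of the two lists at
position $i$. Spanners are found by trying all choices of columns. Every integer part we take has magnitude
$r^{O(1)}$ and is found by binary search.

The recursion in Lemma~\ref{lem:cover} has depth at most $m+L$. Each call makes at most
$2+b(\log r)^{O(1)}$ further calls, which are independent. For a given aligned interval, its output is a sum
of at most five functions, each of which is coarse or coarse on the pieces of a single $v_J$. Thus the hidden
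constants remain bounded through the recursion and through the $2L+1$ rounds of Lemma~\ref{lem:phase}. The
total cost is $r^{O(1)}$ work and $O(\log^2r)$ depth, with constants depending only on $m$ and $L$.

\section{Search in Fixed Dimension}\label{app:search}
We include a version of nested grid search that tolerates errors in the values.

\begin{lemma}\label{lem:search}
Fix integers $q,c\ge1$ and let $b$ be sufficiently large. Let $\psi$ be convex and $b^c$-Lipschitz on
$[-1,1]^q$. One can find $\min\psi$ to within $b^{-c}$, and a point whose value is within $b^{-c}$ of it,
from $O_{q,c}(1)$ batches of at most $(b+1)^q$ evaluations of accuracy $b^{-O_{q,c}(1)}$.
\end{lemma}
\begin{proof}
Let $q=1$, and evaluate to accuracy $e=b^{-c-2}$. Query $b+1$ equally spaced points of the current interval,
including its ends, and let $t$ have the smallest reported value. Keep the part of the interval within one
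spacing of $t$. The neighbors of $t$ have true values at least $\psi(t)-2e$. By convexity,
$\psi\ge\psi(t)-2be$ on the discarded part. So the minimum rises by at most $2be$, while the length is
multiplied by at most $2/b\le b^{-1/2}$. After $4c+2$ steps, $\psi$ varies by at most $2b^{-c-1}$ on the
remaining interval. Any point of it, with its reported value, has error $O_c(b^{-c-1})$.

For $q>1$, apply this search to the first coordinate of $\psi$ minimized over the other coordinates. That
function is convex and $b^c$-Lipschitz. Evaluate it by induction with $c+2$ in place of $c$, running the
$b+1$ searches in parallel. Return the final first coordinate together with the point found for it.
\end{proof}

\end{document}
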